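# A continuous calculus of convexificators and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convexificator can be much smaller than the Clarke or Michel–Penot subdifferential, but it is usually chosen function by function. In this paper, a single rule for choosing convexificators on $\mathbb R^n$, $n\ge2$, is constructed. It applies to all locally Lipschitz functions and to non-Lipschitz functions satisfying a Dini condition. It obeys the sum rule, gives the usual subdifferential for convex functions, and depends continuously on the function: a 1-Lipschitz perturbation of first-order size $\varepsilon$ moves the convexificator by at most $C_n\varepsilon\log(3/\varepsilon)$. The logarithm and the Dini condition are shown to be necessary for estimates of this kind. The rule yields a subadditive difference of compact convex sets which is Hausdorff continuous, with a modulus of optimal order. Applications are given to Jacobificators and mean value theorems.

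**Key words:** Convexificator, Jacobificator, sum rule, difference of convex sets, mean value theorem

## 1 Introduction

A convexificator is a compact convex set that bounds the Dini directional derivatives of a function. The notion came out of the search for convex subdifferentials smaller than those of Clarke (1983) and Michel and Penot (1984), see Demyanov and Jeyakumar (1997) and Jeyakumar and Luc (1999). Yang (1998) carried it over to set-valued mappings under the name of Jacobificator and used it in mean value theorems. A function has many convexificators, however. To obtain a derivative one must choose among them, and three requirements on the choice $\partial f(x)$ are natural:

(a) the sum rule $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$ holds;

(b) a convex function receives its usual subdifferential;

(c) among functions with a common Lipschitz constant, a small change of the directional derivative causes a small change of $\partial f(x)$.

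The Clarke and Michel–Penot subdifferentials satisfy (a) and (b), but not (c). For $0<\varepsilon<1$, the function

$$\min\{|x_2|,\varepsilon|x_1|\}+\min\{|x_1|,\varepsilon|x_2|\}\tag{1}$$

has the disc of radius $2\varepsilon$ as a convexificator at the origin, while both subdifferentials contain $(\pm1,0)$ and $(0,\pm1)$. Choosing the smallest centred ball that bounds the Dini derivatives gives (a) and (c), but not (b). Axiomatic studies such as Ioffe (2012) concern semicontinuity in the point $x$, which is a different requirement from (c).

The same difficulty arises in subtracting convex sets, the first step in differentiating a convex-valued mapping. The difference of Hukuhara (1967) need not exist. The constructions of Rådström (1952) and Baier and Farkhi (2001), and the exact calculus of Baier et al (2016), leave the class of convex sets. The Demyanov difference always exists and is subadditive, but it is not Hausdorff continuous, see Rubinov and Akhundov (1992) and Diamond et al (1997).

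In this paper, (a), (b) and (c) are shown to be compatible on $\mathbb R^n$ for every $n\ge2$, and the best possible form of (c) is found up to constants depending on $n$. We know of no earlier construction with all three properties. The main result, Theorem 3.2, gives a bounded subadditive retraction from the Dini continuous positively homogeneous functions onto the sublinear functions. Theorem 4.1 shows that a bounded retraction can exist for a given modulus of continuity only if that modulus satisfies the Dini condition. For Lipschitz functions, and for differences of convex sets, the optimal modulus is therefore of order $\varepsilon\log(1/\varepsilon)$.

Continuity has a price. By Proposition 4.1, no continuous rule is invariant under all linear changes of variables, and for $n\ge3$ none is always contained in the Clarke subdifferential. The present rule is invariant under orthogonal maps. We do not claim a maximum rule, the identity $\partial(-f)=-\partial f$, or semicontinuity in $x$.

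Two standard devices are borrowed. An almost convex function is compared with its convex envelope, as in Hyers and Ulam (1952), and local solutions are patched by taking maxima, as in Richberg (1968). The averaging step in Lemma 3.1 is in the spirit of Borel's growth lemma.

## 2 Directional derivatives

Let $n\ge2$, and let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. Denote by $\mathcal K$ the family of nonempty compact convex sets, by $d_H$ the Hausdorff metric and by $\sigma_A$ the support function of $A\in\mathcal K$. The symbol $C_n$ stands for constants that depend only on $n$.

Let $f^-(x;v)$ and $f^+(x;v)$ be the lower and upper limits of $(f(x+tv)-f(x))/t$ as $t\downarrow0$. A set $A\in\mathcal K$ is a **convexificator** of $f$ at $x$ if, for all $v$,

$$f^-(x;v)\le\max_{\xi\in A}\langle\xi,v\rangle,\qquad f^+(x;v)\ge\min_{\xi\in A}\langle\xi,v\rangle .$$

**Definition 2.1.** *For a continuous positively homogeneous $h:\mathbb R^n\to\mathbb R$, put $\|h\|=\max_{\mathbb B}|h|$ and*

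$$\omega_h(r)=\max\{|h(x)-h(y)|: x,y\in\mathbb B,\ |x-y|\le r\},\qquad \|h\|_*=\int_0^1\omega_h(r)\frac{dr}r .$$

*Let $\mathcal D$ be the space of those $h$ with $\|h\|_*<\infty$. The **defect** of $h\in\mathcal D$ is*

$$D(h)=\inf\{\|h-p\|_*: p:\mathbb R^n\to\mathbb R\text{ is sublinear}\}.$$

The defect is a sublinear function of $h$. Since $\omega_h(r)\ge r\|h\|$ for $r\le1$, we have $\|h\|\le\|h\|_*$. If $h$ is $2L$-Lipschitz and $\|h\|\le\varepsilon\le L$, then $\omega_h(r)\le2\min\{Lr,\varepsilon\}$, so that

$$\|h\|_*\le2\varepsilon\log(3L/\varepsilon).\tag{2}$$

The right side is read as $0$ when $\varepsilon=0$.

**Definition 2.2.** *A function $f$ is of **Dini type** at $x$ if there are a nondecreasing function $\omega$ with $\int_0^1\omega(r)\,dr/r<\infty$ and, for small $t>0$, functions $h_t\in\mathcal D$ with $\omega_{h_t}\le\omega$, such that*

$$\lim_{t\downarrow0}\ \sup_{|v|=1}\left|\frac{f(x+tv)-f(x)}t-h_t(v)\right|=0 .$$

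*Remark 2.1.* These functions form a vector space. If $f$ is $L$-Lipschitz near $x$, one can take for $h_t$ the positively homogeneous extension of the difference quotient from the unit sphere, which is $2L$-Lipschitz. If the quotients converge uniformly on the sphere to some $h\in\mathcal D$, one can take $h_t=h$. Thus functions that are Fréchet differentiable at $x$ are included, and so is $\sqrt{|x_1x_2|}$ at the origin.

## 3 Subadditive convexification

We first work on a compact convex set $Q\subset\mathbb R^d$, $d\ge1$, with nonempty interior and diameter $\rho$. For a Lipschitz function $h:Q\to\mathbb R$, let

$$\delta_h(r)=\sup\Big\{h\Big(\sum\lambda_jx_j\Big)-\sum\lambda_jh(x_j)\Big\},$$

where the supremum is over all convex combinations of finite subsets $\{x_j\}\subset Q$ of diameter at most $r$. This quantity is nonnegative, nondecreasing in $r$, sublinear in $h$, and $O(r)$. It vanishes when $h$ is convex. On a convex subset of $Q$ of diameter at most $r$, the convex envelope $p$ of the restriction of $h$ satisfies

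$$p\le h\le p+\delta_h(r).\tag{3}$$

The convex envelope is superadditive in $h$, whereas we need a subadditive convex majorant. This will be a maximum of affine extrapolations of $h$, each allowed only within a limited range. A reward for long ranges will keep the best extrapolation away from the end of its range.

**Definition 3.1.** *A **stencil** $S$ based at $v\in Q$ consists of an orthonormal basis $e_1,\dots,e_d$, centres $c_i\in\mathbb R^d$, radii $r_i\ge0$ and numbers $s_i\in[-50,50]$, $1\le i\le d$. Its nodes, weights and auxiliary points are*

$$a_i^\pm=c_i\pm r_ie_i,\qquad \alpha_i^\pm=50\mp s_i/2,$$

$$v_1=v,\qquad 101\,v_{i+1}=v_i+\alpha_i^+a_i^++\alpha_i^-a_i^- .$$

*With $E_i=\operatorname{span}\{e_i,\dots,e_d\}$ and $E_{d+1}=\{0\}$, it is required that, for each $i$,*

*(S1) $v_i-c_i\in s_ir_ie_i+E_{i+1}$;*

*(S2) $|v_i-c_i|\le50r_i$;*

*(S3) $a_i^\pm\in Q$, and $|a_j^\pm-c_i|\le r_i$ for all $j>i$.*

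The set of all stencils, together with their base points, is compact. By (S3), $r_1\ge\dots\ge r_d$. Also

$$101(v_{i+1}-c_i)=v_i-c_i-s_ir_ie_i\in E_{i+1}.\tag{4}$$

Hence $|v_{i+1}-c_i|\le r_i/2$, $v_{d+1}=c_d$, and $c_{i+1}-c_i\in E_{i+1}$ for $i<d$. Put

$$Q_i=\{x\in Q:|x-c_j|\le r_j\text{ for all }j<i\}.$$

This convex set contains the nodes of levels $i,\dots,d$. By induction it also contains $v_i$, which is an interior point if $v\in\operatorname{int}Q$ and $r_1,\dots,r_{i-1}>0$.

Define

$$J_i(h)=h(v_i)+\alpha_i^+h(a_i^+)+\alpha_i^-h(a_i^-)-101\,h(v_{i+1}),$$

$$L_i(h)=h(v_i)-\sum_{j\ge i}101^{j-i}J_j(h).$$

Write $W=101^{d-i+1}$ and $z=c_d$. Telescoping gives

$$L_i(h)=Wh(z)-\sum_am_ah(a),\qquad Wz=v_i+\sum_am_aa,\qquad \sum_am_a=W-1.\tag{5}$$

Here $a$ runs over the nodes of levels $i,\dots,d$, and the node $a_j^\pm$ has weight $m_a=101^{j-i}\alpha_j^\pm\ge25$.

We call the levels $i,\dots,d$ a *tail*. A tail may be replaced by any other one that starts from the same $v_i$, uses an orthonormal basis of $E_i$, satisfies (S1)–(S3) among its own levels, and has its nodes in $Q_i$. The result is again a stencil based at $v$, and $L_1(h)$ changes by $101^{i-1}$ times the change in $L_i(h)$.

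Let $\Lambda=1+\log(4\cdot101^{2d})$. Fix $M_d,\dots,M_1>0$ in turn so that

$$\tfrac25M_i>2\cdot101^d+\Lambda\sum_{j>i}M_j .\tag{6}$$

For $\eta\ge0$, put

$$\gamma(r)=\delta_h(100r)+\eta\sqrt r,\qquad \Gamma(r)=\int_0^r\gamma(\tau)\frac{d\tau}\tau,\qquad V_\eta(S)=L_1(h)+\sum_{i=1}^dM_i\Gamma(r_i).$$

The function $V_\eta$ is continuous on the set of stencils. Since $\gamma$ is nondecreasing,

$$\Gamma(\lambda r)-\Gamma(r)\ge\gamma(r)\log\lambda\qquad\text{for all }r,\lambda>0.\tag{7}$$

**Lemma 3.1.** *Let $\eta>0$ and $v\in\operatorname{int}Q$. If $S$ maximises $V_\eta$ among the stencils based at $v$, then all its radii are positive and all the inequalities (S2) are strict.*

*Proof:* Suppose that $i$ is the first index with $r_i=0$. Then all nodes of the tail equal $v_i$, and $L_i(h)=h(v_i)$. Replace the tail by the one with $c_j=v_i$, $s_j=0$ and $r_j=r$ for $j\ge i$. This is allowed for small $r>0$, because $v_i\in\operatorname{int}Q_i$. The value $L_1(h)$ changes by $O(r)$, while $\Gamma(r)\ge2\eta\sqrt r$. This contradicts maximality, so all radii are positive.

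Suppose now that $|v_i-c_i|=50r_i$. We construct a sequence of new tails and show that, on average, they increase $V_\eta$.

*Step 1: the new tails.* Use the notation of (5) and put $u=v_i-z$. Then $u\in E_i$ and $|u|\ge49r_i$.

Consider the solid ellipsoid in $E_i$ with semi-axes $r_je_j$, $j\ge i$. By Cauchy's interlacing theorem, the semi-axes of its section by $u^\perp$ have lengths at least $r_{i+1},\dots,r_d$. Hence the ellipsoid contains mutually orthogonal vectors $\xi_j\perp u$ with $|\xi_j|=r_j$, $j>i$. Put

$$\theta=\frac{24}{25},\qquad \kappa=\frac1{4W^2},\qquad t_k=1-\theta^k,\qquad \beta_k=t_{k+1}-t_k=\frac{\theta^k}{25}.$$

For $k\ge1$, the $k$-th new tail has all its centres at $c=z+t_ku$, and is specified as follows:

- at level $i$, the nodes are $c\pm\beta_ku$ and $s_i=25$;
- at level $j>i$, the nodes are $c\pm\kappa\theta^k\xi_j$ and $s_j=0$.

Since $v_i-c=25\beta_ku$, all the later auxiliary points equal $c$. The radii are nonincreasing. So (S1), (S2) and the distance conditions in (S3) hold within the new tail.

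Let $P\subset Q_i$ be the convex hull of $v_i$ and the nodes of the old tail. We check that the new nodes lie in $P$. Those of level $i$ lie in $[z,v_i]$, because $t_k-\beta_k\ge t_{k-1}\ge0$.

For $j>i$, write $\xi_j=\sum_{l\ge i}\zeta_l(a_l^+-a_l^-)$ with $|\zeta_l|\le1/2$, in terms of the old nodes. By (5), the points

$$b^\pm=z+\frac{\pm\xi_j-u}{W-1}=\frac{\sum_am_aa\pm\xi_j}{W-1}\tag{8}$$

are convex combinations of old nodes. With $\lambda=\kappa\theta^k(W-1)\le1/2$ and $t'=(t_k+\kappa\theta^k)/(1-\lambda)$, we have

$$c\pm\kappa\theta^k\xi_j=\lambda b^\pm+(1-\lambda)(z+t'u),\qquad 0\le t'-t_k\le\frac{\theta^k}{2W}\le\beta_k.\tag{9}$$

Thus these nodes also lie in $P$, and the replacement is allowed. Denote the new stencil by $S^k$ and its tail functional by $L_i^k$.

*Step 2: convex functions.* Let $\pi_k=\frac15(5/6)^k$, $k\ge1$, so that $\sum\pi_k=1$ and $\sum k\pi_k=6$. We claim that every bounded convex function $p$ on $P$ satisfies

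$$\sum_{k\ge1}\pi_kL_i^k(p)\ge L_i(p).\tag{10}$$

All these functionals take the value $\ell(v_i)$ at an affine function $\ell$. By (5), $z$ is in the relative interior of $P$. After subtracting a supporting affine function, we may therefore assume that $p\ge0$ and $p(z)=0$. Then $L_i(p)=-N$, where $N=\sum_am_ap(a)\ge0$.

Put $g(t)=p(z+tu)$ and $\mu_k=(g(t_{k+1})-g(t_k))/\beta_k$ for $k\ge0$. These slopes are nonnegative. By convexity, the slope of $g$ on $[t_k-\beta_k,t_k]$ is at least $\mu_{k-1}$. Hence

$$101g(t_k)-\tfrac{75}2g(t_k+\beta_k)-\tfrac{125}2g(t_k-\beta_k)\ge\theta^k\big(\tfrac52\mu_{k-1}-\tfrac32\mu_k\big).\tag{11}$$

From (8), $p(b^+)+p(b^-)\le2N/(W-1)$. It follows from (9) that, for $j>i$,

$$\begin{aligned}p(c+\kappa\theta^k\xi_j)+p(c-\kappa\theta^k\xi_j)-2p(c)&\le2\kappa N+2\big(g(t')-g(t_k)\big)\\&\le2\kappa N+\theta^k\mu_k/W.\end{aligned}\tag{12}$$

Now $L_i^k(p)$ equals the left side of (11) minus the sum of the left sides of (12), taken with weights $50\cdot101^{j-i}$. These weights add up to at most $W/2$. Therefore

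$$L_i^k(p)\ge-N+\theta^k\big(\tfrac52\mu_{k-1}-2\mu_k\big).$$

The sequence $\theta^k\mu_k=25(g(t_{k+1})-g(t_k))$ is bounded, so $(4/5)^k\mu_k\to0$. Since $\pi_k\theta^k=\frac15(4/5)^k$, we obtain

$$\sum_{k\ge1}\pi_k\theta^k\big(\tfrac52\mu_{k-1}-2\mu_k\big)=\frac25\sum_{k\ge1}\Big[\big(\tfrac45\big)^{k-1}\mu_{k-1}-\big(\tfrac45\big)^k\mu_k\Big]=\frac25\mu_0\ge0 .$$

This proves (10).

*Step 3: the reward.* The diameter of $P$ is at most $100r_i$. Apply (10) to the convex envelope of $h|_P$. By (3) and (5),

$$\sum_k\pi_kL_i^k(h)\ge L_i(h)-2W\gamma(r_i).$$

In passing from $S$ to $S^k$, the radius $r_i$ is multiplied by at least $\frac{49}{25}\theta^k$. The $\pi$-mean of the logarithm of this factor is

$$\log\tfrac{49}{25}+6\log\tfrac{24}{25}>\tfrac25 .$$

Each radius $r_j$ with $j>i$ is multiplied by $\kappa\theta^k$, and the mean logarithm of that factor is at least $-\Lambda$. Using (7), the inequality $\gamma(r_j)\le\gamma(r_i)$ and (6), we get

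$$\sum_k\pi_kV_\eta(S^k)-V_\eta(S)\ge\Big(\tfrac25M_i-\Lambda\sum_{j>i}M_j-2\cdot101^d\Big)\gamma(r_i)>0 .$$

Thus some $S^k$ has a larger value than $S$, a contradiction. □

**Theorem 3.1.** *For Lipschitz $h:Q\to\mathbb R$ and $v\in\operatorname{int}Q$, let $Th(v)$ be the maximum of $V_0$ over the stencils based at $v$. Then $Th(v)$ is convex in $v$ and sublinear in $h$, and*

$$h\le Th\le h+C_d\int_0^{2\rho}\delta_h(r)\frac{dr}r .\tag{13}$$

*The construction commutes with Euclidean isometries.*

*Proof:* For each stencil, $V_0$ is sublinear in $h$, and hence so is $Th(v)$. The statement on isometries is immediate from the definition.

A stencil with all radii zero gives $Th\ge h$. For the upper bound, note that $J_i(h)\ge-101\delta_h(\rho)$, that $r_i\le\rho$, and that $\delta_h$ is constant on $[\rho,\infty)$.

For $\eta>0$, let $T_\eta h$ be the corresponding maximum of $V_\eta$. It tends uniformly to $Th$ as $\eta\downarrow0$, so it suffices to prove that $T_\eta h$ is convex.

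Fix a segment $[x,y]\subset\operatorname{int}Q$ and an affine function $\ell$. Maximise $V_\eta(S)-\ell(v)$ over all stencils $S$ with base point $v\in[x,y]$. By compactness, there is a maximiser whose base point is nearest to $y$. Suppose that this point is not an endpoint.

Keep all $e_i,c_i,r_i$ fixed and move $v$ slightly. Define successively $s_i=\langle v_i-c_i,e_i\rangle/r_i$ and $v_{i+1}$ by (4). Since $c_{i+1}-c_i\in E_{i+1}$, condition (S1) persists. By Lemma 3.1, so does (S2), and it implies $|s_i|\le50$. We thus obtain stencils based at all nearby points.

The numbers $s_i$ are affine in $v$. By (5), $V_\eta-\ell$ is then affine in $v$ along this family. It has a local maximum on the segment, so it is locally constant there. This contradicts the choice of the base point.

Thus $T_\eta h-\ell$ attains its maximum on $[x,y]$ at an endpoint, for every affine $\ell$. Hence $T_\eta h$ is convex. □

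**Theorem 3.2.** *There is a mapping $R$ from $\mathcal D$ to the sublinear functions on $\mathbb R^n$ such that, for all $h,k\in\mathcal D$ and $v\in\mathbb R^n$,*

*(i) $R(h+k)\le Rh+Rk$, and $R(\lambda h)=\lambda Rh$ for $\lambda\ge0$;*

*(ii) $\max\{h(v),-h(-v)\}\le Rh(v)\le h(v)+C_nD(h)|v|$; in particular, $Rp=p$ for sublinear $p$;*

*(iii) $\|Rh-Rk\|\le C_n\|h-k\|_*$;*

*(iv) $R(h\circ U)=(Rh)\circ U$ for every orthogonal map $U$.*

*Proof:* Assume first that $h$ is Lipschitz. For a unit vector $a$, let $T_a$ be the operator of Theorem 3.1 on the $(n-1)$-dimensional ball $\{a+y:y\perp a,\ |y|\le2\}$. On the open convex cone $\langle a,v\rangle>|v|/2$, the function

$$R_ah(v)=\langle a,v\rangle\,(T_ah)\big(v/\langle a,v\rangle\big)$$

is convex, being a perspective.

For sublinear $p$, we have $\delta_h(r)\le\delta_{h-p}(r)\le3\omega_{h-p}(r/3)$ on this ball. Hence (13) gives

$$h(v)\le R_ah(v)\le h(v)+\Delta|v|,\qquad\text{where }\Delta=C_nD(h),$$

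with a fixed constant $C_n\ge1$. Put $Rh(0)=0$ and, for $v\ne0$,

$$Rh(v)=\sup\{R_ah(v)+4\Delta\langle a,v\rangle:\ |a|=1,\ \langle a,v\rangle>|v|/2\}.$$

Every term is sublinear in $h$, so (i) holds. Property (iv) is clear. Taking $a=v/|v|$ for the lower bound, we find

$$h(v)+4\Delta|v|\le Rh(v)\le h(v)+5\Delta|v|.$$

Since $p(v)+p(-v)\ge0$ for sublinear $p$, we also have $-h(-v)\le h(v)+2D(h)|v|$. This proves (ii).

A term with $\langle a,v\rangle\le\frac34|v|$ is at most $h(v)+4\Delta|v|$, and so may be omitted. For $v$ near a given $v_0\ne0$, the supremum can therefore be taken over the fixed set $\{a:\langle a,v_0\rangle\ge\frac58|v_0|\}$. Thus $Rh$ is locally convex away from the origin, and hence convex on every line that misses the origin. It is continuous and $n\ge2$, so it is convex everywhere. It is also positively homogeneous.

By (i) and (ii), $Rh-Rk\le R(h-k)\le C_n\|h-k\|_*$ on $\mathbb B$. Interchanging $h$ and $k$ gives (iii).

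Finally, Lipschitz functions are dense in $\mathcal D$. Indeed, average $h\circ U$ against smooth probability densities on the rotation group that concentrate at the identity. The averages are smooth on the sphere and converge to $h$ uniformly on $\mathbb B$. Their moduli are at most $\omega_h$, so they converge in $\|\cdot\|_*$ by dominated convergence. By (iii), $R$ extends to $\mathcal D$, and all the assertions pass to the limit. □

## 4 Sharpness

Let $\mathcal P$ be the space of differences of support functions of polytopes, that is, of continuous piecewise linear positively homogeneous functions. The negative results need only this small space.

**Definition 4.1.** *A **calculus** on $\mathcal P$ is a mapping $\Phi$ from $\mathcal P$ to the sublinear functions on $\mathbb R^n$ such that $\Phi(h+k)\le\Phi h+\Phi k$, and $\Phi p=p$ for sublinear $p\in\mathcal P$.*

Every calculus satisfies $\Phi h\ge h$. Indeed, if $h=p-q$ with $p,q\in\mathcal P$ sublinear, then $p=\Phi(h+q)\le\Phi h+q$.

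Let $\mathcal L$ be the space of continuous piecewise affine functions on $\mathbb R$ with finitely many pieces. For $k(s)=\alpha+\beta s+\sum b_l(s-s_l)^+$, put

$$\hat k(x)=\alpha x_1+\beta x_2+\sum b_l(x_2-s_lx_1)^+ .$$

This is a linear map from $\mathcal L$ to $\mathcal P$ that preserves convexity. If $k$ has compact support, then $\hat k(x)=|x_1|k(x_2/x_1)$ for $x_1\ne0$.

Let $\psi\in\mathcal L$ be the odd function with $\psi(s)=s$ on $[0,1]$ and $\psi(s)=(2-s)^+$ for $s\ge1$.

**Lemma 4.1.** *Let $\Phi$ be a calculus and let $a_1,\dots,a_N\ge0$. There are signs $\epsilon_j$ such that $k(s)=\sum_j\epsilon_ja_j\psi(2^js)$ satisfies*

$$\|\Phi\hat k\|\ge\frac2{\sqrt5}\sum_{j=1}^Na_j .$$

*Proof:* Put $Uk(s)=\Phi\hat k(1,s,0,\dots,0)$. For a compact interval $I$ and $s\in I$, define

$$U_Ik(s)=\inf\{U(k+q)(s): q\in\mathcal L\text{ is convex and }q=0\text{ on }I\}.$$

For two such functions $q,q'$, we have $U(k+q+q')\le U(k+q)$ on $I$. The family is therefore directed downwards, and $U_Ik$ is convex on $I$. Moreover $k\le U_Ik\le Uk$ on $I$, and $U_Ik\le U_Jk$ on $I$ whenever $I\subset J$.

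If $k'\in\mathcal L$ is affine on $I$, there is a convex $q'\in\mathcal L$ vanishing on $I$ such that $k'+q'$ is convex. This gives $U_I(k+k')\le U_Ik+k'$ on $I$. Applying the same argument to $-k'$, we obtain

$$U_I(k+k')=U_Ik+k'\quad\text{on }I.\tag{14}$$

Let $I_j=[-2^{-j},2^{-j}]$ and $k_{N+1}=0$. For $j=N,\dots,1$, the convex function $U_{I_j}k_{j+1}$ attains its maximum at an endpoint $\epsilon_j2^{-j}$. Put $k_j=k_{j+1}+\epsilon_ja_j\psi(2^j\cdot)$. By (14),

$$\max_{I_j}U_{I_j}k_j\ge a_j+\max_{I_{j+1}}U_{I_{j+1}}k_{j+1}.$$

Thus $Uk_1(s)\ge\sum a_j$ for some $|s|\le1/2$, and the assertion follows. □

**Theorem 4.1.** *Let $\Phi$ be any calculus on $\mathcal P$.*

*(i) If $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0$, then*

$$\sup\{\|\Phi h\|:h\in\mathcal P,\ \omega_h\le\omega\}\ge\frac1{36}\int_0^1\omega(r)\frac{dr}r .$$

*In particular, the supremum is infinite when the integral diverges.*

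*(ii) For every $N\ge1$, there are polytopes $A,B\subset\mathbb B$ such that*

$$d_H(A,B)\le2^{-N},\qquad \|\Phi(\sigma_A-\sigma_B)\|\ge N2^{-N}/20 .$$

*Proof:* (i) Put $a_j=\omega(2^{-j})-\frac12\omega(2^{1-j})\ge0$. Then

$$\sum_{j=1}^m2^ja_j\le2^m\omega(2^{-m}),\qquad \sum_{j=1}^Na_j\ge\frac12\sum_{j=0}^N\omega(2^{-j})-\omega(1).$$

For any signs, $k=\sum_{j\le N}\epsilon_ja_j\psi(2^j\cdot)$ vanishes outside $[-1,1]$. Only the indices with $2^j|s|<2$ contribute at $s$. Hence $|k(s)|\le2\omega(|s|)$, and $|sk'(s)|\le2\omega(|s|)$ almost everywhere.

If $|s-s'|=r$, it follows that $|k(s)-k(s')|\le6\omega(r)$. To see this, use the first bound when $\min\{|s|,|s'|\}\le r$, and the second otherwise.

By the concavity of $\omega$, the function $\hat k$ then has modulus at most $6\omega$ in $x_2$ for $|x_1|\le1$. Its derivative in $x_1$ is $\pm(k(s)-sk'(s))$, which is bounded by $4\omega(1)$. Since $r\omega(1)\le2\omega(r)$ for $r\le2$, we get $\omega_{\hat k}\le14\omega$.

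Let $M$ be the supremum and $I$ the integral in (i). We have $I\le\sum_{j\ge0}\omega(2^{-j})$. Applying Lemma 4.1 to the numbers $a_j/14$ and letting $N\to\infty$ gives $16M\ge I/2-\omega(1)$. The linear function $\frac12\omega(1)x_1$ gives $2M\ge\omega(1)$. Adding these inequalities proves (i).

(ii) Apply Lemma 4.1 with $a_j=2^{-N}/17$. Then $|k|\le4\cdot2^{-N}/17$. The derivative of $\psi$ has total variation $6$, so $k=\sum b_l(s-s_l)^+$ with $|s_l|\le1$ and $\sum|b_l|\le12/17$. Separating the positive and negative coefficients gives $\hat k=\sigma_A-\sigma_B$ with polytopes $A,B\subset\frac{12\sqrt2}{17}\mathbb B\subset\mathbb B$. □

Together, Theorems 3.2 and 4.1 determine the best bound for each modulus $\omega$, up to a constant depending on $n$. The single mapping $R$ attains it for all moduli at once.

Call a calculus **continuous** if $\|\Phi h_m\|\to0$ whenever the functions $h_m\in\mathcal P$ have a common Lipschitz constant and $\|h_m\|\to0$. Let $h^\circ$ denote the Clarke directional derivative of $h$ at the origin, and let $e_1,\dots,e_n$ now be the standard basis.

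**Proposition 4.1.** *A calculus $\Phi$ is not continuous in either of the following cases:*

*(i) $\Phi(h\circ A)=(\Phi h)\circ A$ for all $h\in\mathcal P$ and all invertible linear maps $A$;*

*(ii) $n\ge3$ and $\Phi h\le h^\circ$ for all $h\in\mathcal P$.*

*Proof:* (i) Let $h=(x_1-|x_2|)^+$, and let $w$ be $e_2$ or $e_2+e_1/2$. Let $A_m$ fix $w$ and multiply each $e_j$, $j\ne2$, by $1/m$. The functions $h\circ A_m$ have a common Lipschitz constant. They tend to zero uniformly on $\mathbb B$, since $h$ vanishes on $\mathbb Rw$.

Continuity would give $\Phi h(\pm w)=0$ for both choices of $w$. By sublinearity, $\Phi h(e_1)\le0$, which contradicts $\Phi h(e_1)\ge h(e_1)=1$.

(ii) For an integer $m\ge1$, let $g=(\min\{x_1,x_2\}-m|x_3|)^+$. Since $\Phi g(e_1+e_2)\ge1$, we may assume that $\Phi g(e_1)\ge1/2$, after interchanging $x_1$ and $x_2$ if necessary. Put

$$k=\min\{(x_1+mx_3)^+,2x_2^+\}.$$

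Then $g-k$ is nonincreasing in $x_1$, and $k$ is constant in the direction $e_1-e_3/m$. By the hypothesis, $\Phi(g-k)(e_1)\le0$ and $\Phi k(e_1-e_3/m)\le0$. Therefore

$$\tfrac12\le\Phi g(e_1)\le\Phi k(e_1)\le\tfrac1m\Phi k(e_3)\le\Phi(k/m)(e_3).$$

But $k/m$ is 2-Lipschitz and $\|k/m\|\le2/m$. □

## 5 Convexificators and Jacobificators

**Definition 5.1.** *Let $f$ be of Dini type at $x$, with $h_t$ as in Definition 2.2. Put*

$$f^*(x;v)=\limsup_{t\downarrow0}Rh_t(v),\qquad \partial f(x)=\{\xi:\langle\xi,v\rangle\le f^*(x;v)\text{ for all }v\}.$$

If $k_t$ is another admissible family, then $\|h_t-k_t\|_*\to0$ by dominated convergence. By Theorem 3.2 (iii), the definition does not depend on the family.

**Theorem 5.1.** *Let $f$ and $g$ be of Dini type at $x$.*

*(i) The set $\partial f(x)$ is a convexificator of $f$ at $x$. In fact, for all $v$,*

$$\min_{\xi\in\partial f(x)}\langle\xi,v\rangle\le f^-(x;v)\le f^+(x;v)\le\max_{\xi\in\partial f(x)}\langle\xi,v\rangle .$$

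*(ii) $\partial(f+g)(x)\subset\partial f(x)+\partial g(x)$, and $\partial(\lambda f)(x)=\lambda\partial f(x)$ for $\lambda\ge0$.*

*(iii) If $f$ is convex, then $\partial f(x)$ is its usual subdifferential. If $f$ is Fréchet differentiable at $x$, then $\partial f(x)=\{\nabla f(x)\}$.*

*(iv) If $f-g$ is $L$-Lipschitz near $x$ and*

$$\varepsilon=\limsup_{y\to x}\frac{|(f-g)(y)-(f-g)(x)|}{|y-x|},$$

*then $d_H(\partial f(x),\partial g(x))\le C_n\varepsilon\log(3L/\varepsilon)$.*

*Proof:* The function $f^*(x;v)$ is finite, sublinear in $v$ and sublinear in $f$. It is therefore the support function of $\partial f(x)\in\mathcal K$, and (ii) holds. Theorem 3.2 (ii) gives (i). It also gives (iii), on taking $h_t$ equal to the directional derivative.

For (iv), choose a family $k_t$ for $g$. Add to it the $2L$-Lipschitz family for $f-g$ from Remark 2.1, to obtain a family $h_t$ for $f$. Then $\limsup\|h_t-k_t\|=\varepsilon$, and the estimate follows from (2) and Theorem 3.2 (iii). □

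By Theorem 4.1 (ii), no rule with values in $\mathcal K$ that satisfies (a) and (b) can improve the order in (iv).

**Corollary 5.1.** *Let $f$ be $L$-Lipschitz near $x$ and directionally differentiable at $x$. If $f$ has a convexificator $A$ at $x$ of diameter $\varepsilon\le L$, then*

$$d_H(\partial f(x),A)\le C_n\varepsilon\log(3L/\varepsilon).$$

*Proof:* For $\xi\in A$, we have $|f'(x;v)-\langle\xi,v\rangle|\le\varepsilon|v|$, and hence $|\xi|\le2L$. Apply Theorem 5.1 (iv) with $g=\langle\xi,\cdot\rangle$. □

Thus, whenever such a function has a small convexificator, the rule finds one that is small up to a logarithmic factor. For the function (1), it gives a set of diameter $O(\varepsilon\log(1/\varepsilon))$. For small $\varepsilon$, this set lies strictly inside the Michel–Penot subdifferential.

*Remark 5.1.* Order $\mathbb R^m$ by $P=\mathbb R^m_+$. If the components of $f:\mathbb R^n\to\mathbb R^m$ are of Dini type at $x$, put

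$$Jf(x)=\partial f_1(x)\times\dots\times\partial f_m(x).$$

This compact convex set of matrices inherits the sum rule and the stability estimate. For $P$-convex $f$, it is the subdifferential of Valadier (1972). By Theorem 5.1 (i), every cluster point $z$ of the difference quotients in a direction $v$ satisfies

$$\operatorname{Inf}\langle Jf(x),v\rangle\le z\le\operatorname{Sup}\langle Jf(x),v\rangle .$$

Suppose that $f$ is a continuous selection of a set-valued mapping $F$. Suppose also that each point of each limiting set of $F$ at $(x,f(x))$ lies above a minimal and below a maximal element of that set; this is Assumption 3.1 of Yang (1998). Then $Jf(x)$ is a Jacobificator of $F$ at $x$ with respect to $f(x)$, in the sense of that paper.

## 6 Mean value theorems

For scalar functions, the usual argument for convexificators applies, see Yang (1998) and Jeyakumar and Luc (1999).

**Corollary 6.1.** *If $f$ is continuous on $[a,b]$ and of Dini type at each point of $(a,b)$, then $f(b)-f(a)=\langle\xi,b-a\rangle$ for some $c\in(a,b)$ and $\xi\in\partial f(c)$.*

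*Proof:* The function $f(a+t(b-a))-t(f(b)-f(a))$ has an extremum at some $t\in(0,1)$. Let $c$ be the corresponding point. Theorem 5.1 (i), in the directions $\pm(b-a)$, shows that $f(b)-f(a)$ belongs to the interval $\langle\partial f(c),b-a\rangle$. □

For convex-valued mappings we first need a difference of sets.

**Theorem 6.1.** *For $A,B\in\mathcal K$, define $A\ominus B\in\mathcal K$ by $\sigma_{A\ominus B}=R(\sigma_A-\sigma_B)$. Then, for all sets in $\mathcal K$,*

*(i) $A\ominus\{0\}=A$ and $(A+E)\ominus(B+E)=A\ominus B$;*

*(ii) $(A+A')\ominus(B+B')\subset(A\ominus B)+(A'\ominus B')$;*

*(iii) $A\subset B+(A\ominus B)$;*

*(iv) if $A,A',B,B'\subset\mathbb B$ and $\varepsilon=d_H(A,A')+d_H(B,B')$, then*

$$d_H(A\ominus B,A'\ominus B')\le C_n\varepsilon\log(12/\varepsilon).$$

*No operation $\mathcal K\times\mathcal K\to\mathcal K$ satisfying (i) and (ii) has a modulus $o(\varepsilon\log(1/\varepsilon))$ in (iv).*

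*Proof:* Properties (i)–(iv) follow from Theorem 3.2 and from (2) with $L=4$.

Conversely, consider any operation with (i) and (ii). If $\sigma_A-\sigma_B=\sigma_{A'}-\sigma_{B'}$, then $A+B'=A'+B$, and (i) gives $A\ominus B=A'\ominus B'$. The operation therefore defines a calculus on $\mathcal P$. Compare $A\ominus B$ with $B\ominus B=\{0\}$ for the polytopes of Theorem 4.1 (ii). □

By (i), $\ominus$ equals the Hukuhara difference whenever the latter exists.

Let $X$ be a real vector space and $F:X\to\mathcal K$. Suppose that the sets $(F(x+tu)\ominus F(x))/t$ remain bounded as $t\downarrow0$. The upper limit of their support functions is then the support function of a set $F^+(x;u)\in\mathcal K$, which we call the **upper Dini derivative** of $F$. The following result does not require the end values to be singletons.

**Theorem 6.2.** *If $F$ is Hausdorff continuous along $[a,b]$ and $F^+(c;b-a)$ exists for every $c\in(a,b)$, then*

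$$F(b)\ominus F(a)\subset G:=\overline{\operatorname{co}}\bigcup_{c\in(a,b)}F^+(c;b-a).$$

*In particular, $F(b)\subset F(a)+G$.*

*Proof:* Fix $v\in\mathbb R^n$. Put $c_t=a+t(b-a)$ and $\varphi(t)=\sigma_{F(c_t)\ominus F(a)}(v)$. By Theorem 6.1 (iv) and scaling, $\varphi$ is continuous. By the subadditivity of $R$,

$$\varphi(t+\tau)-\varphi(t)\le\sigma_{F(c_{t+\tau})\ominus F(c_t)}(v).$$

Hence the upper right Dini derivative of $\varphi$ is at most $\sigma_G(v)$ on $(0,1)$. Since $\varphi(0)=0$, it follows that $\varphi(1)\le\sigma_G(v)$. This proves the first inclusion, and the second follows from Theorem 6.1 (iii). □
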